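\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tab}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Error Probability of Network Codes\\ in Forbidden Message Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For each $m\geq2$, the generalized M-network of Das and Rai has a $d$ dimensional vector linear solution exactly when $m$ divides $d$. We ask how often the best code, linear or not, fails in the other dimensions when the messages are independent and uniform. We show that over an alphabet of size $n$ the least error probability is $\dist(n^{1/m},\Z)/n^{1/m}$, up to factors depending only on $m$. For $n=p^d$, with $p$ a fixed prime and $m\nmid d$, this equals $p^{-d/m+o(d)}$. More generally, for every nonempty finite or cofinite set $\PP$ of primes, we construct a network whose error probability is, up to constant factors and at every alphabet size, the largest among networks having an $m$ dimensional vector linear solution over $\F_p$ for all $p\in\PP$. Over $\F_p$ with $p\in\PP$, its error probability in the forbidden dimensions is bounded away from zero if $|\PP|=1$, decays polynomially in $d$ if $2\leq|\PP|<\infty$, and decays exponentially if $\PP$ is cofinite.
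\end{abstract}

\section{Introduction}

In network coding \cite{ahlswede}, the demands of a network may be satisfiable at one block length and not at the next. The M-network of M\'edard \textit{et al.} \cite{medard} has a vector linear solution in every even dimension and in no odd dimension \cite{dfz07}. For each $m\geq2$, Das and Rai \cite{dasrai} gave a generalized M-network $\N_m$ which, over any finite field, is vector linearly solvable precisely in the dimensions divisible by $m$. Their proof shows that a certain rank equals $(2m-1)d/m$ and then uses the fact that ranks are integers. Such an argument says nothing about a nonlinear code that is allowed to fail occasionally. This leads to two questions. How often must a code for $\N_m$ fail in a forbidden dimension? Can some other network enforce the same restriction more firmly? We answer both up to constant factors. The error probability of $\N_m$ is governed by the distance from the $m^{\text{th}}$ root of the alphabet size to the nearest integer. No network that is solvable in dimension $m$ over every field has a larger error probability, apart from a constant factor. A constant error probability can be enforced, but only by a network whose linear solutions are confined to one characteristic.

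The closest earlier results concern codes without errors. Lehman and Lehman \cite{lehman} constructed networks that are solvable only when the alphabet size is a perfect $m^{\text{th}}$ power. Connelly and Zeger \cite{czrings} studied another family with the same linear dimensions as $\N_m$. Every finite or cofinite set of primes is the set of characteristics over which some network is linearly solvable \cite{raidey,czclass}, and the interaction of characteristic and dimension is examined in \cite{dasrai19}. Exact nonlinear solutions can be forced to carry a group structure, which restricts their alphabet size \cite{matus,dfz06,czclass}. For a network with $s$ sources, unsolvability over an alphabet of size $n$ implies only that the error probability is at least $n^{-s}$. The comparison of zero and vanishing error in \cite{langberg} concerns asymptotic rates, which are not affected by a restriction on the dimension. The largest number of correctly decoded message tuples is also the quantity behind the guessing number of Riis \cite{riis}. We are not aware of an earlier determination of the order of the error probability in a forbidden dimension, even for the M-network, or of a network for which that probability was shown to stay bounded away from zero against nonlinear codes.

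Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the results. Sections~\ref{sec:one} and~\ref{sec:two} prove the two theorems. Section~\ref{sec:conc} closes with two open questions.

\section{Preliminaries}\label{sec:prelim}

A network is a finite directed acyclic graph with designated sources and terminals, in which each terminal demands the messages of some sources. Let $A$ be an alphabet of size $n\geq2$. The source messages are independent and uniform on $A$. In a \emph{code} over $A$, each edge carries one symbol of $A$. This symbol is an arbitrary function of the symbols entering the tail of the edge, or of the message if the tail is a source. Each terminal estimates its demands by an arbitrary function of the symbols it receives.

The \emph{error probability} of a code is the probability that some terminal is wrong. Its minimum over all codes for a network $\N$ is denoted by $\eps(\N,n)$. A \emph{solution} is a code with error probability zero. A code is $d$ dimensional vector linear over $\F_q$ if $A=\F_q^d$ and all its functions are $\F_q$-linear. Thus $\eps(\N,q^d)$ measures the best code, linear or not, that sends $d$ symbols of $\F_q$ from each source in $d$ uses of each edge.

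We write $[k]=\{1,\ldots,k\}$, $\one_E$ for the indicator function of $E$, $\triangle$ for symmetric difference, and $\|f\|_1=\sum_x|f(x)|$. The $\ell_1$ distance between two distributions does not increase when we pass to marginals. The distance between two product distributions is at most the sum of the distances between their factors.

All our upper bounds come from the following simple lemma. Every network is regarded as solvable over an alphabet of size $1$.

\begin{lemma}\label{lem:resize}
If a network $\N$ with $s$ sources and $e$ edges has a solution over an alphabet of size $n'$, then $\eps(\N,n)\leq\max(s,e)\,|\ln(n'/n)|$ for every $n$.
\end{lemma}

\begin{proof}
If $n'\leq n$, run the solution on a subset of $A$ of size $n'$. It succeeds when all messages lie in the subset, which has probability $(n'/n)^s\geq1-s\ln(n/n')$.

If $n'>n$, choose independently, for each source and each edge, a uniformly random $n$-element subset of the larger alphabet, and identify it with $A$. Run the solution, sending an arbitrary symbol when the prescribed one is not in the subset of the edge. Given the subsets of the sources and the messages, all prescribed symbols are available with probability $(n/n')^e\geq1-e\ln(n'/n)$. Some choice of the subsets is at least as good as the average.
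\end{proof}

\section{Main Results}\label{sec:main}

Throughout, $m\geq2$. The generalized M-network $\N_m$ of \cite{dasrai} has sources $s_{ij}$ with messages $X_{ij}$ for $i,j\in[m]$, intermediate nodes $u_1,\ldots,u_m$ and $v_1,\ldots,v_{2m-1}$, and one terminal for each $t=(j_1,\ldots,j_m)\in[m]^m$. The terminal $t$ demands $X_t=(X_{1j_1},\ldots,X_{mj_m})$. The edges are:
\begin{enumerate}
\item $(s_{ij},u_i)$ for all $i,j\in[m]$;
\item $(u_i,v_i)$ and $(u_i,v_l)$ for $i\in[m]$ and $m+1\leq l\leq2m-1$;
\item $(v_l,t)$ for all $l\in[2m-1]$ and all terminals $t$.
\end{enumerate}
The network $\N_2$ is the M-network.

\begin{theorem}\label{thm1}
There is a constant $C_m$ such that, for every $n\geq2$ and $\rho=n^{1/m}$,
\[
\frac{1}{10(m+2)}\cdot\frac{\dist(\rho,\Z)}{\rho}\;\leq\;\eps(\N_m,n)\;\leq\;C_m\,\frac{\dist(\rho,\Z)}{\rho}.
\]
\end{theorem}

\begin{remark}
For the M-network with binary blocks of odd length $2t+1$ we have $\rho=2^t\sqrt2$. The least error probability is therefore of order $2^{-t-l}$, where $l$ is the length of the run of equal digits that starts at place $t+1$ after the point in the binary expansion of $\sqrt2$.
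\end{remark}

Let $\PP$ be a nonempty set of primes. A \emph{$\PP$-integer} is a positive integer all of whose prime factors lie in $\PP$. Put
\[
\Delta_{m,\PP}(n)=\min\big\{|\ln(k^m/n)| : k\text{ is a $\PP$-integer}\big\}.
\]
Taking $k$ to be a power of one prime shows that this is a bounded function of $n$.

\begin{theorem}\label{thm2}
Let $\PP$ be a nonempty set of primes which is finite or cofinite.
\begin{enumerate}
\item[(a)] If a network $\N$ has an $m$ dimensional vector linear solution over $\F_p$ for every $p\in\PP$, then $\eps(\N,n)\leq C\,\Delta_{m,\PP}(n)$ for all $n\geq2$, where $C$ depends only on $\N$.
\item[(b)] There is a network $\N_{m,\PP}$ which has a $d$ dimensional vector linear solution over $\F_q$ exactly when $m\mid d$ and the characteristic of $\F_q$ lies in $\PP$, and which satisfies $\eps(\N_{m,\PP},n)\geq c\,\Delta_{m,\PP}(n)$ for all $n\geq2$. Here $c>0$ depends only on $m$ and $\PP$. If $\PP$ is the set of all primes, one can take $\N_{m,\PP}=\N_m$.
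\end{enumerate}
\end{theorem}

Classical results in number theory turn these bounds into a trichotomy.

\begin{corollary}\label{cor}
Fix $m$, a finite or cofinite set $\PP$ of primes, and $p\in\PP$. Let $d\to\infty$ through integers not divisible by $m$, and put $\eps_d=\eps(\N_{m,\PP},p^d)$.
\begin{enumerate}
\item[(i)] If $\PP=\{p\}$, then $\eps_d$ is bounded away from zero.
\item[(ii)] If $2\leq|\PP|<\infty$, then $d^{-c_1}\leq\eps_d\leq d^{-c_2}$ for some constants $c_1,c_2>0$ and all large $d$.
\item[(iii)] If $\PP$ is cofinite, then $\eps_d=p^{-d/m+o(d)}$. In particular, this holds for $\N_m$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm2} it suffices to estimate $\Delta=\Delta_{m,\PP}(p^d)$. In case (i), $\Delta\geq\ln p$.

In case (ii), Tijdeman \cite{tijdeman73,tijdeman74} proved that large consecutive $\PP$-integers $k<k'$ satisfy $(\ln k)^{-a_1}\leq k'/k-1\leq(\ln k)^{-a_2}$, where $a_1,a_2>0$ depend only on $\PP$. The left inequality bounds $\Delta$ from below, since $p^d$ is a $\PP$-integer and is not an $m^{\text{th}}$ power. The right inequality, applied to the $\PP$-integers on either side of $p^{d/m}$, bounds $\Delta$ from above.

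In case (iii), the $\PP$-integers have bounded gaps, so $\Delta=O(p^{-d/m})$. By Ridout's theorem \cite{ridout}, if $\omega$ is a real algebraic irrational and $\delta>0$, then $\dist(\omega p^t,\Z)>p^{-\delta t}$ for all large integers $t$. Taking $\omega=p^{j/m}$ for $0<j<m$ gives $\dist(p^{d/m},\Z)=p^{-o(d)}$, and hence the lower bound.
\end{proof}

\begin{remark}
Suppose that a code has $\F_q$-linear edge functions and that some terminal cannot decode without error. Given its inputs, the demands of that terminal are uniform on a coset of a nonzero subspace, so the error probability is at least $1-1/q$. The decay in (ii) and (iii) therefore requires nonlinear codes.
\end{remark}

\begin{remark}
Success probabilities multiply over disjoint copies of a network. By (i), for every $\delta>0$ there is thus a network with a linear solution over $\F_p$ whenever $m\mid d$, on which every code over $\F_p^d$ succeeds with probability at most $\delta$ whenever $m\nmid d$. This is impossible for a network with linear solutions in two characteristics. Its solvable alphabet sizes include all products of powers of two coprime integers greater than $1$. The ratios of consecutive such products tend to $1$, so $\eps(\N,n)\to0$ by Lemma~\ref{lem:resize}.
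\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec:one}

Fix a code for $\N_m$ over $A$ with error probability $\eps$. Write $X_i=(X_{i1},\ldots,X_{im})$. Let $W_i=f_i(X_i)\in A^{m-1}$ consist of the symbols on the edges leaving $u_i$ other than $(u_i,v_{2m-1})$, and let $W=(W_1,\ldots,W_m)$. We show that a typical fibre of $f_1$ is close to a box whose sides all have about $\rho$ elements. The size of a side is an integer, and this replaces the integrality of the rank in \cite{dfz07,dasrai}.

All inputs of a terminal, except the one from $v_{2m-1}$, are functions of $W$. Given $W=\mathbf w$, the estimate of terminal $t$ therefore lies in a list $L_t(\mathbf w)\subseteq A^m$, which we pad to have exactly $n$ elements. Let $t+l$ be obtained by adding $l$ modulo $m$ to every entry of $t$. The demands of $t,t+1,\ldots,t+m-1$ partition the $m^2$ messages. With $x$ ranging over $m\times m$ arrays with rows $x_i$, define
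\begin{align*}
\mathcal F&=\{(\mathbf w,x): w_i=f_i(x_i)\text{ for all }i\in[m]\},\\
\mathcal L_t&=\{(\mathbf w,x): x_{t+l}\in L_{t+l}(\mathbf w)\text{ for }0\leq l<m\}.
\end{align*}
Then $|\mathcal F|=n^{m^2}$ and $|\mathcal L_t|=n^{m(m-1)}n^m=n^{m^2}$. Every correctly decoded array gives an element of $\mathcal F\cap\mathcal L_t$, so
\begin{equation}\label{eq:sym}
|\mathcal F\triangle\mathcal L_t|\leq2\eps n^{m^2}.
\end{equation}
The pair $(W,X)$ is uniform on $\mathcal F$. Its distribution is thus within $\ell_1$ distance $2\eps$ of the uniform distribution on $\mathcal L_t$. Under the latter, $\mathbf w$ is uniform and, given $\mathbf w$, the tuple $x_t$ is uniform on $L_t(\mathbf w)$.

For $w\in A^{m-1}$ let $F(w)=f_1^{-1}(w)$. For $a\in A$, let $g_j^w(a)$ be the number of elements of $F(w)$ whose $j^{\text{th}}$ coordinate is $a$.

\begin{claim}\label{cl:avg}
There are a number $\tau>0$, boxes $B(w)=B_1(w)\times\cdots\times B_m(w)\subseteq A^m$, and sets $E_j(w)\subseteq A$ such that
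\[
\kappa(w)=\frac1n\Big(\big||F(w)|-n\big|+|F(w)\triangle B(w)|+\sum_{j=1}^m\big\|g_j^w-\tau\one_{E_j(w)}\big\|_1\Big)
\]
has average at most $(2m+4)\eps$ over $w\in A^{m-1}$.
\end{claim}

\begin{proof}
The distribution of $W_1$ is within $2\eps$ of uniform. Hence $\sum_w||F(w)|-n|\leq2\eps n^m$.

Next take $t=(1,\ldots,1)$, so that the conditions defining $\mathcal L_t$ concern the columns of $x$ separately. There are $n^{m(m-1)}$ ways to fix $x_2,\ldots,x_m$ together with $w_i=f_i(x_i)$ for $i\geq2$. Each of them cuts $\mathcal F$ in $\{(w,x_1):x_1\in F(w)\}$, and cuts $\mathcal L_t$ in a set $\{(w,x_1):x_1\in B(w)\}$ in which every $B(w)$ is a box. By (\ref{eq:sym}), one choice gives $\sum_w|F(w)\triangle B(w)|\leq2\eps n^m$.

Finally let $\mu_j$ be the distribution of $(W_1,X_{1j})$, and let $\nu$ be that of $(W_i,X_{i1})_{i\geq2}$. For $t=(j,1,\ldots,1)$, the pair $(W,X_t)$ has distribution $\mu_j\otimes\nu$. So there is a set $E^j$ with $\|\mu_j\otimes\nu-\lambda\one_{E^j}\|_1\leq2\eps$, where $\lambda=n^{-m(m-1)-1}$ does not depend on $j$. Writing $E^j_z$ for the section of $E^j$ at $z$, we get
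\[
\sum_{z:\,\nu(z)>0}\nu(z)\sum_{j=1}^m\Big\|\mu_j-\frac{\lambda}{\nu(z)}\one_{E^j_z}\Big\|_1\leq2m\eps .
\]
Fix $z$ for which the inner sum is at most $2m\eps$. Put $\tau=n^m\lambda/\nu(z)$ and $E_j(w)=\{a:(w,a)\in E^j_z\}$. Since $g_j^w(a)=n^m\mu_j(w,a)$, we have $\sum_w\sum_j\|g_j^w-\tau\one_{E_j(w)}\|_1\leq2m\eps n^m$. Adding the three estimates proves the claim.
\end{proof}

\begin{claim}\label{cl:side}
If $\kappa(w)\leq1/4$, then $\big||B_1(w)|-\rho\big|\leq5\kappa(w)\rho$.
\end{claim}

\begin{proof}
We omit $w$ from the notation. We have $||B|-n|\leq\kappa n$, so $B$ is nonempty. Let $b_j=|B_j|$. Counting the elements of $B$ by their $j^{\text{th}}$ coordinate gives the function $(|B|/b_j)\one_{B_j}$, which is within $|F\triangle B|$ of $g_j$. Thus
\[
\Big\|\frac{|B|}{b_j}\one_{B_j}-\tau\one_{E_j}\Big\|_1\leq\kappa n .
\]
Each element of $B_j$ contributes either $|B|/b_j$ or $||B|/b_j-\tau|$ to the left side. It follows that
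\[
\min\Big(1,\Big|1-\frac{\tau b_j}{|B|}\Big|\Big)\leq\frac{\kappa n}{|B|}\leq\frac{4\kappa}3<1 .
\]
So all the numbers $\tau b_j/|B|$ lie in $[1-4\kappa/3,\,1+4\kappa/3]$, and the ratio of any two sides is at most $1+4\kappa$. The geometric mean of the sides is $|B|^{1/m}$, which lies between $(1-\kappa)\rho$ and $(1+\kappa/2)\rho$. Hence
\[
1-5\kappa\leq\frac{1-\kappa}{1+4\kappa}\leq\frac{b_1}{\rho}\leq(1+4\kappa)(1+\kappa/2)\leq1+5\kappa .\qedhere
\]
\end{proof}

\textit{Proof of Theorem~\ref{thm1}:} If $(2m+4)\eps>1/4$, the lower bound holds because $\dist(\rho,\Z)<\rho$. Otherwise Claim~\ref{cl:avg} gives a $w$ with $\kappa(w)\leq(2m+4)\eps\leq1/4$. Since $|B_1(w)|$ is an integer, Claim~\ref{cl:side} yields $\dist(\rho,\Z)\leq10(m+2)\eps\rho$.

For the upper bound we recall the routing solution of \cite{dasrai}, which works over $K^m$ for any finite set $K$. Each message has $m$ components. The edge $(u_i,v_i)$ carries the first components of $X_{i1},\ldots,X_{im}$, and $v_i$ forwards them. For $2\leq l\leq m$, the edge $(u_i,v_{m+l-1})$ carries their $l^{\text{th}}$ components, and $v_{m+l-1}$ sends each terminal the $l^{\text{th}}$ components of its $m$ demands. Take $|K|=k$, the integer nearest to $\rho$. As $k\geq\rho/2$,
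\begin{equation}\label{eq:log}
|\ln(k^m/n)|=m|\ln(k/\rho)|\leq2m\dist(\rho,\Z)/\rho ,
\end{equation}
and Lemma~\ref{lem:resize} completes the proof. \hfill$\blacksquare$

\medskip
The next section needs one more consequence of the two claims: given $W_1$, the message $X_{11}$ behaves like a uniform symbol from an alphabet of size $k$.

\begin{claim}\label{cl:flat}
Let $k$ be the integer nearest to $\rho$. There are $k$-element sets $K(w)\subseteq A$ such that the distribution of $(W_1,X_{11})$ is within $\ell_1$ distance $42(2m+4)\eps$ of the uniform distribution on $\{(w,a):w\in A^{m-1},\,a\in K(w)\}$.
\end{claim}

\begin{proof}
By Claim~\ref{cl:avg} it suffices to arrange that $\|g_1^w-(n/k)\one_{K(w)}\|_1\leq42\kappa(w)n$ for each $w$. We again omit $w$. If $\kappa>1/4$, any $K$ will do, since the norm is at most $|F|+n\leq(2+\kappa)n\leq9\kappa n$.

Otherwise $|k-\rho|\leq|b_1-\rho|\leq5\kappa\rho$. Choose $K$ to be a subset or a superset of $B_1$. In the sequence
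\[
g_1,\qquad (|B|/b_1)\one_{B_1},\qquad (n/b_1)\one_{B_1},\qquad (n/k)\one_K ,
\]
the first two consecutive distances are at most $\kappa n$ each. The third equals $2n|b_1-k|/\max(b_1,k)\leq40\kappa n$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec:two}

Solutions over two alphabets combine into a solution over their Cartesian product. A network as in part (a) is therefore solvable over an alphabet of size $k^m$ for every $\PP$-integer $k$, and (a) follows from Lemma~\ref{lem:resize}. If $\PP$ is the set of all primes, part (b) follows from Theorem~\ref{thm1}, inequality (\ref{eq:log}) and \cite[Theorem~1]{dasrai}.

In the remaining cases, let $r\geq2$ be the product of the primes in $\PP$ if $\PP$ is finite, and the product of the primes outside $\PP$ if $\PP$ is cofinite. Constants implied by $O(\cdot)$ depend only on $m$ and $r$.

We use copies of $\N_m$ to produce symbols from an alphabet of size about $\rho$, and we impose on these symbols a system of functional dependencies that is nearly satisfiable only near the order of a suitable group. The system is a version of the Reid geometry (see \cite{kung}). It is imposed through a common bottleneck, as in the reduction of network coding to index coding \cite{eel}.

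\subsection{The network}

Let $\V$ consist of the variables $\alpha,\beta,\gamma,x_0,\ldots,x_r,y_0,\ldots,y_r$, together with enough padding variables to make $|\V|=3+mh$ for an integer $h$. A \emph{dependency} $I\to v$ is a pair with $I\subseteq\V$ and $v\in\V$. We take the following dependencies.
\begin{enumerate}
\item Any two members of each of these triples determine the third:
\[
\{\alpha,\beta,\gamma\};\qquad\{\beta,x_i,y_i\}\ \ (0\leq i\leq r);\qquad
\{\alpha,x_i,x_{i+1}\},\ \{\alpha,y_i,y_{i+1}\},\ \{\gamma,x_i,y_{i+1}\}\ \ (0\leq i<r).
\]
\item $\{x_0\}\to x_r$ if $\PP$ is finite, and $\{x_0,x_r\}\to\alpha$ if $\PP$ is cofinite.
\item $\emptyset\to v$ for each padding variable $v$.
\end{enumerate}
A \emph{table} over $[k]$ is a set $\Tab\subseteq[k]^{\V}$ of rows such that, for each dependency $I\to v$, any two rows that agree on $I$ agree at $v$. A row is determined by its values at $\alpha,\beta,x_0$, so $|\Tab|\leq k^3$.

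The network $\N_{m,\PP}$ is built as follows.
\begin{enumerate}
\item For each $v\in\V$ take a copy of $\N_m$ with all its terminals. Denote its source $s_{11}$ by $s^v$ and the message of this source by $X^v$. Subdivide the $m-1$ edges that carry $W_1$, and let $W^v$ denote the symbols entering the subdividing nodes.
\item Add $h$ disjoint \emph{bottleneck} edges. The tail of each receives an edge from every $s^v$.
\item For each dependency $I\to v$ add a terminal demanding $X^v$. It receives an edge from the head of each bottleneck edge, from $s^u$ for each $u\in I$, and from each subdividing node of copy $v$.
\end{enumerate}

\subsection{Nearly full tables come from groups}

For permutations $f,g$ of $[k]$, let $d_H(f,g)$ be the fraction of points at which they differ. This metric is invariant under multiplication on either side. The next lemma recovers a group from a nearly closed set of permutations. Its proof is a self-correction argument in the spirit of \cite{blr}; see \cite{gowers} for related results on partially associative operations. We give the details because we need a loss that is linear in the error.

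\begin{lemma}\label{lem:group}
Let $0<\eta\leq1/(100r)$, and let $D$ be a nonempty set of permutations of $[k]$ at pairwise distances at least $1/2$. Call $(f,g)\in D^2$ \emph{regular} if some element of $D$, denoted by $f*g$, is within $\eta$ of both $fg$ and $gf$. Suppose that at most a fraction $\zeta\leq10^{-4}$ of the pairs are not regular, and that one of the following holds:
\begin{enumerate}
\item[(F)] $d_H(f^r,\id)\leq1/4$ for all $f\in D$;
\item[(C)] $d_H(f^r,g^r)>1/4$ for all distinct $f,g\in D$.
\end{enumerate}
Then there is a finite abelian group $G$ with $||G|-|D||\leq113\zeta|D|$. In case (F) every prime factor of $|G|$ divides $r$, and in case (C) none does.
\end{lemma}

\begin{proof}
Let $D_0$ be the set of $f\in D$ such that $(f,g)$ is regular for at least $0.99|D|$ elements $g$. Then $|D_0|\geq(1-100\zeta)|D|\geq0.99|D|$. Since $D$ is separated, $g\mapsto f*g$ is a well defined partial injection of $D$. For $f\in D_0$ its domain and range have at least $0.99|D|$ elements. It approximates left multiplication by $f$ to within $\eta$, and its inverse does the same for $f^{-1}$.

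Let $\sigma$ be a product of at most four elements of $D_0\cup D_0^{-1}$. Compose the corresponding partial injections, and discard the arguments and values outside $D_0$. This shows that
\begin{equation}\label{eq:rep}
d_H(\sigma,g'g^{-1})\leq4\eta\quad\text{for at least $0.94|D|$ pairs }(g,g')\in D_0^2 .
\end{equation}

Put $\Omega=\{g'g^{-1}:g,g'\in D_0\}$. For $\omega,\omega'\in\Omega$, apply (\ref{eq:rep}) to $\omega^{-1}\omega'$. It shows that $d_H(\omega,\omega')$ differs by at most $4\eta\leq0.02$ from a distance between two elements of $D$. So $d_H(\omega,\omega')$ is at most $0.02$ or at least $0.48$, and the first alternative is an equivalence relation on $\Omega$. Let $G$ be the set of its classes.

Call a permutation $f$ \emph{near} if it is within $1/10$ of some element of $\Omega$, and let $\bar f\in G$ be the class of that element. The gap between $0.02$ and $0.48$ shows that $\bar f$ is well defined and that, for near $f$ and $g$,
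\begin{equation}\label{eq:eq}
\bar f=\bar g\iff d_H(f,g)\leq1/4 .
\end{equation}
By (\ref{eq:rep}) and induction, a product of $j$ elements of $\Omega\cup D_0$ is within $(8j-4)\eta$ of $\Omega$. It is therefore near when $j\leq\max(r,3)$.

For $\omega,\omega'\in\Omega$, define the product of their classes to be $\overline{\omega\omega'}$. By (\ref{eq:eq}) this is well defined, and $\bar f\,\bar g=\overline{fg}$ whenever $f$, $g$ and $fg$ are near. The product is thus associative. Since $\Omega$ contains $\id$ and is closed under inverses, $G$ is a group. By (\ref{eq:eq}), the map $f\mapsto\bar f$ is injective on $D_0$; let $\bar D_0$ be its image. By (\ref{eq:rep}), each class contains $g'g^{-1}$ for at least $0.94|D|$ pairs, so $|G|\leq|D|/0.94$.

If $(f,g)\in D_0^2$ is regular, then $\bar f\bar g=\bar g\bar f$, and this element lies in $\bar D_0$ when $f*g\in D_0$. Each element of $\bar D_0$ therefore commutes with at least $0.98|D|>|G|/2$ elements, and so is central. As $|\bar D_0|>|G|/2$, the set $\bar D_0$ generates $G$. Hence $G$ is abelian.

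At most $\zeta|D|^2+|D|\,|D\setminus D_0|\leq101\zeta|D|^2$ pairs in $\bar D_0^2$ have their product outside $\bar D_0$. On the other hand, every element of $G$ is the product of at least $2|D_0|-|G|\geq0.9|D|$ pairs in $\bar D_0^2$. So $|G\setminus\bar D_0|\leq113\zeta|D|$, which gives the estimate for $|G|$.

Finally, $\bar f^{\,r}=\overline{f^r}$ for $f\in D_0$. In case (F), the $r^{\text{th}}$ power map of $G$ is trivial on the generating set $\bar D_0$, and hence on $G$. In case (C) it is injective on $\bar D_0$. Its image is then a subgroup with more than $|G|/2$ elements, so the map is an automorphism. In both cases Cauchy's theorem gives the assertion about the prime factors.
\end{proof}

\begin{claim}\label{cl:table}
There is $\delta_0>0$, depending only on $r$, with the following property. If $0\leq\delta\leq\delta_0$ and some table over $[k]$ has at least $(1-\delta)k^3$ rows, then there is a $\PP$-integer $k'$ with $|k'-k|=O(\delta k)$.
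\end{claim}

\begin{proof}
Let $\Tab_{ab}$ be the set of rows with $\alpha=a$ and $\beta=b$. Within $\Tab_{ab}$, any one of the variables $x_i,y_i$ determines the row, so $|\Tab_{ab}|\leq k$. Put $\eta_0=1/(500r^2)$. Call $(a,b)$ \emph{good} if $|\Tab_{ab}|\geq(1-\eta_0)k$, and \emph{bad} otherwise. The fraction of bad pairs is at most $\delta'=\delta/\eta_0$. For a good pair, let $c(a,b)$ be the value of $\gamma$ on $\Tab_{ab}$. This partial function is injective in each argument.

We may assume $\delta'\leq10^{-5}$. By averaging, there is a good pair $(a_0,b_0)$ such that at most $4\delta'k$ pairs of the forms $(a,b_0)$ and $(a_0,b)$ are bad. Let $\Gamma$ be the set of values $c$ that can be written as
\[
c=c(a_c,b_0)=c(a_0,b_c)
\]
with both pairs good. Then $|\Gamma|\geq(1-4\delta')k$, and the maps $c\mapsto a_c$ and $c\mapsto b_c$ are injective. Relabel the values of each $x_i$ and each $y_i$ so that these variables all take the same value in each row of $\Tab_{a_0b_0}$.

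For a fixed value $a$ of $\alpha$, the rows define a partial injection from the values of $x_i$ to those of $x_{i+1}$. Extend it to a permutation $\phi^i_a$ of $[k]$. In the same way, for values $a,b,c$ of $\alpha,\beta,\gamma$, define permutations
\[
\psi^i_a:y_i\mapsto y_{i+1},\qquad\theta^i_b:x_i\mapsto y_i,\qquad\pi^i_c:x_i\mapsto y_{i+1}.
\]
If $(a,b)$ is good, the rows of $\Tab_{ab}$ show that, for $0\leq i<r$,
\begin{equation}\label{eq:square}
\pi^i_{c(a,b)}\ \text{ is within $\eta_0$ of both }\ \theta^{i+1}_b\phi^i_a\ \text{ and }\ \psi^i_a\theta^i_b .
\end{equation}
By the relabelling, all the permutations $\phi^i_{a_0},\psi^i_{a_0},\theta^i_{b_0}$ are within $\eta_0$ of $\id$. Applying (\ref{eq:square}) to $(a_c,b_0)$ and to $(a_0,b_c)$, we find that for $c\in\Gamma$,
\begin{equation}\label{eq:same}
\pi^i_c\ \text{ is within $2\eta_0$ of each of }\ \phi^i_{a_c},\ \psi^i_{a_c},\ \theta^i_{b_c},\ \theta^{i+1}_{b_c}.
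\end{equation}

We apply Lemma~\ref{lem:group} to $D=\{\pi^0_c:c\in\Gamma\}$ with $\eta=5\eta_0$. For distinct $c,c'\in\Gamma$, at least $(1-2\eta_0)k$ values of $x_0$ occur both in a row with $\gamma=c$ and in a row with $\gamma=c'$. Since $\{x_0,y_1\}\to\gamma$, the permutations $\pi^0_c$ and $\pi^0_{c'}$ differ at all these values. So $D$ is separated as required, and $|D|=|\Gamma|$.

Let $c,c'\in\Gamma$. If $(a_c,b_{c'})$ is good and $c''=c(a_c,b_{c'})$ lies in $\Gamma$, then (\ref{eq:square}) and (\ref{eq:same}) show that $\pi^0_{c''}$ is within $5\eta_0$ of both $\pi^0_c\pi^0_{c'}$ and $\pi^0_{c'}\pi^0_c$. The first condition fails for at most $\delta'k^2$ pairs, and the second for at most $4\delta'k^2$ further pairs. We may thus take $\zeta=6\delta'$.

It remains to check (F) or (C). Put $\Phi_c=\phi^{r-1}_{a_c}\cdots\phi^0_{a_c}$. This permutation sends $x_0$ to $x_r$ in every row with $\alpha=a_c$, and these rows contain at least $(1-\eta_0)k$ values of $x_0$. By (\ref{eq:same}), consecutive permutations $\pi^i_c,\pi^{i+1}_c$ are within $4\eta_0$ of each other. Hence $d_H(\phi^i_{a_c},\pi^0_c)\leq(4i+2)\eta_0$, and summing over $i$ gives
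\[
d_H\big(\Phi_c,(\pi^0_c)^r\big)\leq2r^2\eta_0=1/250 .
\]
If $\PP$ is finite, $x_r$ is a function of $x_0$ throughout the table, and the rows of $\Tab_{a_0b_0}$ show that this function fixes at least $(1-\eta_0)k$ points. So $d_H(\Phi_c,\id)\leq2\eta_0$, and (F) holds. If $\PP$ is cofinite, the dependency $\{x_0,x_r\}\to\alpha$ gives $d_H(\Phi_c,\Phi_{c'})\geq1-2\eta_0$ for $c\neq c'$, and (C) holds. In either case the order $k'$ of the group given by Lemma~\ref{lem:group} is a $\PP$-integer with $|k'-k|=O(\delta k)$.
\end{proof}

\subsection{Completion of the proof}

Consider a code for $\N_{m,\PP}$ over an alphabet of size $n$ with error probability $\eps$. We show that $\Delta_{m,\PP}(n)=O(\eps)$. Since $\Delta_{m,\PP}$ is bounded, we may assume that $\eps$ is smaller than a suitable positive constant.

Within a copy of $\N_m$, the operation of a subdividing node can be left to the next node. Each copy therefore carries a code for $\N_m$ with error probability at most $\eps$, in which $(W_1,X_{11})=(W^v,X^v)$. Let $k$ be the integer nearest to $\rho=n^{1/m}$. By Theorem~\ref{thm1}, $k=\rho(1+O(\eps))$.

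The copies have independent sources. By Claim~\ref{cl:flat}, the distribution of $(W^v,X^v)_{v\in\V}$ is thus within $O(\eps)$ of one in which the $W^v$ are independent and uniform and, given their values $w^v$, the tuple $(X^v)_v$ is uniform on a product $\prod_vK^v(w^v)$ of $k$-element sets. Whether the added terminals decode correctly depends only on $(W^v,X^v)_v$. We can therefore fix $(w^v)_v$ so that they all decode correctly on at least $(1-O(\eps))k^{|\V|}$ tuples of this product.

The bottleneck edges jointly take at most $n^h=\rho^{|\V|-3}$ values. Hence some set $\Tab$ of correctly decoded tuples, on which these edges are constant, satisfies
\[
|\Tab|\geq(1-O(\eps))\,k^3\,(k/\rho)^{|\V|-3}\geq(1-O(\eps))\,k^3 .
\]
On $\Tab$, the inputs of the terminal for $I\to v$ are determined by $(X^u)_{u\in I}$, and its output is $X^v$. After each $K^v(w^v)$ is identified with $[k]$, the set $\Tab$ is therefore a table. Claim~\ref{cl:table} gives a $\PP$-integer $k'=k(1+O(\eps))=\rho(1+O(\eps))$. Consequently
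\[
\Delta_{m,\PP}(n)\leq m|\ln(k'/\rho)|=O(\eps).
\]

In particular, a $d$ dimensional vector linear solution over $\F_q$ forces $\Delta_{m,\PP}(q^d)=0$, so the characteristic lies in $\PP$. Such a solution also gives a linear solution of $\N_m$, so $m\mid d$ by \cite[Theorem~1]{dasrai}.

It remains to give a coding scheme when these two conditions hold. Let $K=\F_q^{d/m}$, and use the routing solution over $K^m$ in every copy. Then $W^v$ contains all components of $X^v$ except the last one, which we call $\xi_v\in K$. Define
\[
\ell_\alpha=\xi_\alpha,\qquad\ell_\beta=\xi_\beta,\qquad\ell_\gamma=\xi_\alpha+\xi_\beta,\qquad
\ell_{x_i}=\xi_{x_0}+i\xi_\alpha,\qquad\ell_{y_i}=\xi_{x_0}+i\xi_\alpha+\xi_\beta ,
\]
and put $\ell_v=0$ for the padding variables. For each dependency $I\to v$, the value $\ell_v$ is a linear function of $(\ell_u)_{u\in I}$. For the dependency in item 2), this holds because $r=0$ in $\F_q$ when $\PP$ is finite, and $r\neq0$ in $\F_q$ when $\PP$ is cofinite.

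The $h$ bottleneck edges carry the $mh$ differences $\xi_v-\ell_v$ with $v\notin\{\alpha,\beta,x_0\}$; the other three differences are zero. The terminal for $I\to v$ reads $\xi_u$ from $X^u$ and obtains $\ell_u$ for each $u\in I$. It then computes $\ell_v$ and $\xi_v$, and takes the remaining components of $X^v$ from $W^v$. This is a $d$ dimensional vector linear solution. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conc}

We have determined, up to constant factors and for every alphabet size, the least error probability of the generalized M-network. We have also found how firmly a network can restrict the message dimension to multiples of $m$ when it must be solvable over the prime fields of a given finite or cofinite set of characteristics. The error probability that can be enforced in the forbidden dimensions is constant for one characteristic, polynomially small for finitely many but at least two, and exponentially small for a cofinite set.

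Two questions remain open. One is to find the exact leading term of $\eps(\N_2,n)$. The other is whether, for every solvable network, there is a network with the same solvable alphabet sizes whose error probability is of the order of the logarithmic distance to the nearest such size.

\begin{thebibliography}{99}

\bibitem{ahlswede} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.

\bibitem{medard} M. M\'edard, M. Effros, T. Ho, and D. Karger, ``On coding for non-multicast networks,'' in \emph{Proc. 41st Allerton Conf. on Communication, Control, and Computing}, 2003.

\bibitem{dfz07} R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 6, 2007.

\bibitem{dasrai} N. Das and B. K. Rai, ``On the message dimensions of vector linearly solvable networks,'' arXiv:1606.05904, 2016.

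\bibitem{lehman} A. Rasala Lehman and E. Lehman, ``Network coding: Does the model need tuning?'' in \emph{Proc. 16th ACM-SIAM Symp. on Discrete Algorithms}, 2005.

\bibitem{czrings} J. Connelly and K. Zeger, ``Linear network coding over rings, Part II: Vector codes and non-commutative alphabets,'' arXiv:1608.01737, 2016.

\bibitem{raidey} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' arXiv:0906.0695, 2009.

\bibitem{czclass} J. Connelly and K. Zeger, ``A class of non-linearly solvable networks,'' arXiv:1601.03803, 2016.

\bibitem{dasrai19} N. Das and B. K. Rai, ``On vector linear solvability of non-multicast networks,'' arXiv:1901.04820, 2019.

\bibitem{matus} F. Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol. 203, 1999.

\bibitem{dfz06} R. Dougherty, C. Freiling, and K. Zeger, ``Unachievability of network coding capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.

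\bibitem{langberg} M. Langberg and M. Effros, ``Network coding: Is zero error always possible?'' in \emph{Proc. 49th Allerton Conf. on Communication, Control, and Computing}, 2011.

\bibitem{riis} S. Riis, ``Information flows, graphs and their guessing numbers,'' \emph{Electron. J. Combin.}, vol. 14, 2007.

\bibitem{tijdeman73} R. Tijdeman, ``On integers with many small prime factors,'' \emph{Compositio Math.}, vol. 26, 1973.

\bibitem{tijdeman74} R. Tijdeman, ``On the maximal distance between integers composed of small primes,'' \emph{Compositio Math.}, vol. 28, 1974.

\bibitem{ridout} D. Ridout, ``Rational approximations to algebraic numbers,'' \emph{Mathematika}, vol. 4, 1957.

\bibitem{kung} J. P. S. Kung, ``Combinatorial geometries representable over GF(3) and GF($q$). I. The number of points,'' \emph{Discrete Comput. Geom.}, vol. 5, 1990.

\bibitem{eel} M. Effros, S. El Rouayheb, and M. Langberg, ``An equivalence between network coding and index coding,'' arXiv:1211.6660, 2012.

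\bibitem{blr} M. Blum, M. Luby, and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. System Sci.}, vol. 47, no. 3, 1993.

\bibitem{gowers} W. T. Gowers and J. Long, ``Partial associativity and rough approximate groups,'' \emph{Geom. Funct. Anal.}, vol. 30, 2020.

\end{thebibliography}

\end{document}
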